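\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cst}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

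\title{\bf Zero-Sum Stochastic Linear-Quadratic Stackelberg Game with Asymmetric Volatility Uncertainties: The Exact Pessimistic Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} We study a zero-sum indefinite stochastic linear-quadratic Stackelberg differential game in which each player guards against the worst volatility of an additive noise. The leader's set of volatilities is a proper subset of the follower's. Controls depend only on the noise, and the leader is pessimistic about which optimal or nearly optimal response the follower selects. The coefficients are deterministic and continuous, and the two Riccati equations of the game without uncertainty are assumed to have regular solutions. We compute the leader's value in closed form. It is a time-dependent average of her own worst case and the follower's worst case, with a weight determined by the difference of the two Riccati solutions. If the two worst cases differ at every time before the horizon, the value is attained exactly when the players decouple. We also treat an uncertain scalar multiplicative noise. Under sign and nondegeneracy conditions, the leader's value is then that of the game played at the follower's largest volatility.

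\section{Introduction}

In a Stackelberg game the leader commits to a control and the follower responds to it. The {\it stochastic linear-quadratic} (SLQ) theory goes back to Bagchi and Ba\c{s}ar \cite{BB} and Yong \cite{Yong}. The zero-sum case with a known model is well understood. Sun \cite{Sun} solved the Riccati equation of the Nash game under uniform convexity-concavity. Sun, Wang and Wen \cite{SWW} showed that the Stackelberg and Nash equilibria then coincide, and they related the leader's problem to the difference between the Riccati solution $P$ of the game and the Riccati solution $P_1$ of the follower.

Huang, Wang and Wu \cite{HWW} introduced drift uncertainty into SLQ Stackelberg games. Xiang and Shi \cite{XS} considered a zero-sum game in which both players are robust and the leader's uncertainty is a part of the follower's. They represented an equilibrium by a $10n\times10n$ Riccati equation, provided that equation is solvable, and they proposed volatility uncertainty as a further problem. Uncertain volatility has been treated by penalization in mean field control \cite{HWY}. Here it is described by a nondominated family of martingale laws, as in Denis and Martini \cite{DM} and Peng \cite{Peng}.

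The closest work on hierarchical problems with such families is in contract theory. Mastrolia and Possama\"i \cite{MP} and Hern\'andez Santib\'a\~nez and Mastrolia \cite{HM} give a principal and an agent different sets of volatilities. In \cite{MP} the payment depends on the output and its quadratic variation, and the problem degenerates when the two sets are disjoint. That a designer can profit from an opponent's ambiguity aversion is also known in static models \cite{DKM,DFPS}. In our game the sets are nested, no payments are available, and the leader sees neither the state nor the follower's control. Our pessimistic solution concept is the one studied by Li, Zhang and Zhu \cite{LZZ}; see also \cite{BO}. We know of no earlier computation of the value of a zero-sum SLQ Stackelberg game under nondominated volatility uncertainty.

In this paper we keep the nested uncertainties of \cite{XS} and move them from the drift to the volatility. The follower minimizes and regards the covariance rates in a set $\Gamma_1$ as possible. The leader maximizes and uses a set $\Gamma_2\subsetneq\Gamma_1$. If the uncertain noise enters through a matrix $\sigma$, the two worst-case rates are
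\begin{equation}\label{pi}
\pi_1(t)=\max_{a\in\Gamma_1}\Tr(\sigma^\top P\sigma a),\qquad
\pi_2(t)=\min_{a\in\Gamma_2}\Tr(\sigma^\top P\sigma a).
\end{equation}
Saddle-point feedbacks do not depend on the intensity of an additive noise. One therefore expects the leader's value to be $\ip{P(0)\xi}{\xi}+\int_0^T\pi_2\dd t$. This is false in general. Under assumptions (A1)--(A3) below, our results are as follows.

$\bullet$ The leader's value is (Theorem \ref{main})
\begin{equation}\label{formula}
V(\xi)=\ip{P(0)\xi}{\xi}+\int_0^T\big[\kappa(t)\pi_2(t)+(1-\kappa(t))\pi_1(t)\big]\dd t.
\end{equation}
Up to the first time at which $(P-P_1)D_1\neq0$, the weight is
\[
\kappa(t)=\exp\Big\{-\int_0^t\lambda_{\max}\big((R_1+D_1^\top PD_1)^{-1}B_1^\top(P-P_1)B_1\big)\dd t'\Big\}.
\]
From that time on, $\kappa=0$. Thus the follower actually pays a definite share of the loss he fears, whichever of the leader's models is true.

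$\bullet$ We construct nearly optimal controls for the leader. Each has an exact best response, and its guarantee holds against all best responses (Proposition \ref{lower}).

$\bullet$ If $\pi_1>\pi_2$ on $[0,T)$, a robust Stackelberg equilibrium exists if and only if $(P-P_1)B_1\equiv0$ and $(P-P_1)D_1\equiv0$ (Theorem \ref{exist}).

$\bullet$ If the uncertain noise is scalar and multiplies the state and the controls, then under the sign and nondegeneracy conditions (A4) the leader's value is that of the game at the follower's largest volatility (Theorem \ref{mult}).

The asymmetry is essential: the value can jump when $\Gamma_2$ reaches $\Gamma_1$ (Example \ref{jump}).

The mechanism is the following. The leader announces what she will do if the volatility leaves $\Gamma_2$. She knows that this will not happen, but the follower does not. He fears that it will happen just when his own past actions have made the announced plan most harmful to him, and he pays to avoid this. The weight $\kappa$ measures how fast he can be made to pay.

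Section 2 formulates the game. Section 3 treats the follower and proves the upper bound, and Section 4 constructs the leader's controls. Section 5 contains the main theorems and two examples. Section 6 concludes.

\section{Preliminaries and problem formulation}

Let $X=(W,M)$ be the canonical process on the space of continuous paths $[0,T]\to\mathbb R\times\mathbb R^d$ starting at $0$. Let $\Gamma_2\subseteq\Gamma_1$ be nonempty compact sets of positive semidefinite $d\times d$ matrices. Denote by $\cP_i$ the set of laws under which $X$ is a martingale with
\[
\langle W\rangle(t)=t,\qquad \langle W,M\rangle=0,\qquad \mathrm d\langle M\rangle(t)=a(t)\dd t,\quad a(t)\in\Gamma_i\ \text{ a.e.}
\]
By \cite{Kar}, $a$ can be chosen as a single Borel nonanticipative $\Gamma_1$-valued functional of the path. Under each law we use the usual augmented filtration. We write $\|h\|_\PP^2=\E^\PP\int_0^T|h|^2\dd t$ and drop $\PP$ when it is clear. The letter $\cst$ denotes a constant that may change from line to line.

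Controls are open-loop, and a player may compute a control by solving auxiliary equations driven by the noise. Precisely, an {\it extension} of $X$ is a finite list $(X,Z^1,\dots,Z^p)$ in which each $Z^i$ has a deterministic initial value and solves
\[
\mathrm dZ^i=b_i(t,X,Z^1,\dots,Z^{i-1};Z^i(t))\dd t+\phi_i(t,X,Z^1,\dots,Z^{i-1};Z^i(t))\dd X.
\]
The coefficients are Borel, nonanticipative, uniformly Lipschitz in the last argument, and, when that argument is $0$, a.s.\ square integrable in time under every $\PP\in\cP_1$. A process $u$ is {\it admissible} if it is a Borel nonanticipative functional of an extension and $\sup_{\PP\in\cP_1}\|u\|_\PP<\infty$. Under each law these are ordinary progressively measurable processes. The definition only spares us the aggregation of stochastic integrals. An admissible process can be evaluated along any martingale with the above brackets, on any filtered space.

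For admissible $u_i$ with values in $\mathbb R^{m_i}$, the state and the criterion are
\begin{gather}
\mathrm dx=(Ax+B_1u_1+B_2u_2)\dd t+(Cx+D_1u_1+D_2u_2)\dd W+\sigma\dd M,\qquad x(0)=\xi\in\mathbb R^n,\label{state}\\
J_\PP(u_1,u_2)=\E^\PP\Big\{\int_0^T\big[\ip{Qx}{x}+\ip{R_1u_1}{u_1}+\ip{R_2u_2}{u_2}\big]\dd t+\ip{Gx(T)}{x(T)}\Big\}.\label{cost}
\end{gather}

{\bf(A1)} All coefficients are deterministic and continuous, and $Q,R_1,R_2,G$ are symmetric.

\smallskip
Player 2, the leader, announces $u_2$. Player 1, the follower, minimizes $J^{wo}=\sup_{\PP\in\cP_1}J_\PP$. For $\eta\ge0$ put
\[
\cR_\eta(u_2)=\big\{u_1:J^{wo}(u_1,u_2)\le\inf J^{wo}(\cdot,u_2)+\eta\big\},\qquad
\cL_\eta(u_2)=\inf_{u_1\in\cR_\eta(u_2)}\ \inf_{\PP\in\cP_2}J_\PP(u_1,u_2).
\]

\begin{mydef}\label{def}
The leader's guaranteed payoff is $\cL(u_2)=\lim_{\eta\downarrow0}\cL_\eta(u_2)$. The {\it robust Stackelberg value} is $V(\xi)=\sup_{u_2}\cL(u_2)$. We say that a {\it robust Stackelberg equilibrium} exists if this supremum is attained. The value with exact responses is $V^{ex}(\xi)=\sup\{\cL_0(u_2):\cR_0(u_2)\ne\emptyset\}$.
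\end{mydef}

Write $B=(B_1,B_2)$, $D=(D_1,D_2)$ and $R=\mathrm{diag}(R_1,R_2)$. Consider the Riccati equations
\begin{align}
&\dot P+PA+A^\top P+C^\top PC+Q-S^\top N^{-1}S=0,&&P(T)=G,\label{ric}\\
&\dot P_1+P_1A+A^\top P_1+C^\top P_1C+Q-\hat S^\top\hat N^{-1}\hat S=0,&&P_1(T)=G,\label{ric1}
\end{align}
where $S=B^\top P+D^\top PC$, $N=R+D^\top PD$, $\hat S=B_1^\top P_1+D_1^\top P_1C$ and $\hat N=R_1+D_1^\top P_1D_1$. Let $\Theta=-N^{-1}S$, and let $S_i$, $\Theta_i$, $N_{ij}$ be the blocks belonging to the two players.

\smallskip
{\bf(A2)} Equations (\ref{ric}) and (\ref{ric1}) have solutions on $[0,T]$ that are regular, in the sense that $\hat N>0$, $N_{11}>0$ and $\Phi:=N_{22}-N_{21}N_{11}^{-1}N_{12}<0$ on $[0,T]$.

{\bf(A3)} $\Gamma_2\ne\Gamma_1$.

\smallskip
Assumption (A2) concerns only the game without $M$. It holds when that game is uniformly convex in $u_1$ and uniformly concave in $u_2$ \cite{SLY,Sun}. The weights may be indefinite. We assume (A1)--(A2) throughout, and we set
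\begin{gather*}
\Sigma=P-P_1,\qquad c=\lambda_{\max}(N_{11}^{-1}B_1^\top\Sigma B_1),\qquad t_*=\inf\{t:\Sigma(t)D_1(t)\ne0\}\wedge T,\\
\kappa(t)=1_{\{t<t_*\}}e^{-\int_0^tc},\qquad s_0=\pi_1-\pi_2\ge0,\\
V^+=\ip{P(0)\xi}{\xi}+\int_0^T\pi_1\dd t,\qquad w_0=\int_0^T\kappa s_0\dd t.
\end{gather*}
Formula (\ref{formula}) then reads $V(\xi)=V^+-w_0$.

\section{Robust responses of the follower}

\subsection{Reduction of the game}

We measure the deviations of the players from the saddle-point feedback by
\[
v=N_{11}^{-1/2}(N_{11}u_1+N_{12}u_2+S_1x),\qquad r=(-\Phi)^{1/2}(u_2-\Theta_2x).
\]
Put $s=\pi_1-\Tr(\sigma^\top P\sigma a)$. Then $s\ge0$, and $s\le s_0$ whenever $a\in\Gamma_2$. Let
\begin{gather*}
\cA=A-B_1N_{11}^{-1}S_1,\qquad \cC=C-D_1N_{11}^{-1}S_1,\\
\cB=B_1N_{11}^{-1/2},\qquad \cD=D_1N_{11}^{-1/2},\qquad H=-(-\Phi)^{1/2}\Theta_2,
\end{gather*}
and define $Kh=Hy$, where
\begin{equation}\label{y}
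\mathrm dy=(\cA y+\cB h)\dd t+(\cC y+\cD h)\dd W,\qquad y(0)=0.
\end{equation}

\begin{mylem}\label{red}
{\rm(i)} For every $\PP\in\cP_1$,
\begin{equation}\label{J}
J_\PP=V^++\E^\PP\int_0^T\ell\dd t,\qquad \ell:=|v|^2-|r|^2-s.
\end{equation}

{\rm(ii)} The map $(u_1,u_2)\mapsto(v,r)$ is a bijection of admissible pairs. For fixed $u_2$, the map $u_1\mapsto v$ is a bijection, and changing $v$ to $v+h$ changes $r$ to $r+Kh$.

{\rm(iii)} The matrix $\Lambda=I-\cD^\top\Sigma\cD$ is positive definite. With $F=\Lambda^{-1}(\cB^\top\Sigma+\cD^\top\Sigma\cC)$, all vectors $y,h$ satisfy
\begin{multline}\label{id}
\ip{\dot\Sigma y}{y}+2\ip{\Sigma y}{\cA y+\cB h}+\ip{\Sigma(\cC y+\cD h)}{\cC y+\cD h}\\
=|h|^2-|Hy|^2-\ip{\Lambda(h-Fy)}{h-Fy}.
\end{multline}
Moreover $\Sigma\ge0$, and there is $\delta_0\in(0,1)$, independent of $\PP$, such that
\begin{equation}\label{conv}
\|h\|^2-\|Kh\|^2\ge\delta_0\|h\|^2.
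\end{equation}
\end{mylem}

\begin{proof}
With $u=(u_1,u_2)$ we have $\ip{N(u-\Theta x)}{u-\Theta x}=|v|^2-|r|^2$. Hence It\^o's formula for $\ip{Px}{x}$ gives (i).

The maps in (ii) are inverted by expressing the controls through $x$ and solving the resulting linear equation. If $u_2$ is fixed and $x,v$ change by $y,h$, then $u_1$ changes by $\hat u=N_{11}^{-1/2}h-N_{11}^{-1}S_1y$. So $y$ solves (\ref{y}), and $r$ changes by $Hy$.

Denote the left side of (\ref{id}) by $\mathcal T_\Sigma$. Completing squares with (\ref{ric}) and (\ref{ric1}) gives
\begin{align*}
\mathcal T_P+\ip{Qy}{y}+\ip{R_1\hat u}{\hat u}&=|h|^2-|Hy|^2,\\
\mathcal T_{P_1}+\ip{Qy}{y}+\ip{R_1\hat u}{\hat u}&=\ip{\Lambda(h-Fy)}{h-Fy},
\end{align*}
where $\Lambda=N_{11}^{-1/2}\hat NN_{11}^{-1/2}>0$ and $F$ is some matrix. Subtraction yields (\ref{id}), and the mixed terms identify $F$. Since $\Sigma(T)=0$, integrating (\ref{id}) with $h=0$ from an arbitrary initial pair shows that $\Sigma\ge0$. Integrating along (\ref{y}) gives
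\[
\|h\|^2-\|Kh\|^2=\|\Lambda^{1/2}(h-Fy)\|^2.
\]
Finally, $y$ solves a linear equation with input $h-Fy$, so $\|h\|\le\cst\|h-Fy\|$.
\end{proof}

By (\ref{conv}), each $J_\PP(\cdot,u_2)$ is bounded below and coercive in $v$. We also note that
\begin{equation}\label{c}
|\cB^\top\Sigma y|^2\le c\ip{\Sigma y}{y},\qquad\text{and}\qquad \Lambda=I,\quad F=\cB^\top\Sigma\ \text{ on }[0,t_*).
\end{equation}
The inequality is an equality if $y=\cB e$ with $e$ a top eigenvector of $\cB^\top\Sigma\cB$.

\subsection{Improvement of a response}

Fix $u_2$ and a response with deviations $(v,r)$. A tilde refers to another response to the same $u_2$. The next inequality is the source of the rate $c$.

\begin{mylem}\label{shrink}
Let $\theta\ge0$ be a bounded admissible process vanishing on $[t_*,T]$. Let $k_0\in(0,1]$, $k(t)=k_0\exp(-\int_0^tc\theta)$ and $\tilde v=kv/(1+\theta)$. Then, under every $\PP\in\cP_1$,
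\[
\E\int_0^T(|\tilde v|^2-|\tilde r|^2)\dd t\le\E\int_0^Tk\Big(\frac{|v|^2}{1+\theta}-|r|^2\Big)\dd t.
\]
\end{mylem}

\begin{proof}
By continuity in $k_0$ we may assume $k_0<1$. Let $y$ solve (\ref{y}) with $h=v-\tilde v$, so that $\tilde r=r-Hy$. The process $\rho=k/(1-k)$ is bounded, and $\dot\rho=-c\theta\rho/(1-k)$. Young's inequality gives
\[
-|\tilde r|^2\le-k|r|^2+\rho|Hy|^2.
\]
Let $\mathcal T$ be the drift of $\rho\ip{\Sigma y}{y}$. This process vanishes at $0$ and $T$, so $\E\int_0^T\mathcal T\dd t=0$. On $[0,t_*)$, (\ref{id}) and (\ref{c}) give
\[
\mathcal T+\rho|Hy|^2\le\rho\Big[2\ip{h}{Fy}-\Big(1+\frac{\theta}{1-k}\Big)|Fy|^2\Big]\le\frac{k|h|^2}{1+\theta-k}.
\]
On $[t_*,T]$ we have $\theta=0$, and (\ref{id}) gives the same final bound. Since $h=(1+\theta-k)v/(1+\theta)$,
\[
|\tilde v|^2+\frac{k|h|^2}{1+\theta-k}=\frac{k|v|^2}{1+\theta}.
\]
Adding these relations proves the lemma.
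\end{proof}

Choose a Borel minimizer $a_0(t)\in\Gamma_2$ in (\ref{pi}), and let $\PP_0\in\cP_2$ be the Gaussian law with $a=a_0$. We write $\E^0$ for its expectation. Under $\PP_0$ we have $s=s_0$. For the fixed response put
\[
\bar j=\sup_{\PP\in\cP_1}\E^\PP\int_0^T\ell\dd t,\qquad j_0=\E^0\int_0^T\ell\dd t.
\]

\begin{mylem}\label{paste}
There is a Borel nonanticipative functional $\beta$ of an extension, with $\beta(T)=0$, that has the following property. Let $\PP\in\cP_1$, and let $\tau\le T$ be a stopping time, possibly using an independent random variable. Then $\beta(\tau)$ is integrable and
\[
\E^\PP\Big[\int_0^\tau\ell\dd t-\beta(\tau)\Big]\le\bar j.
\]
For $\PP=\PP_0$ the left side equals $j_0$.
\end{mylem}

\begin{proof}
The process $\ell$ is a functional of an extension. Let $X^0$ be an independent process with law $\PP_0$. Given a path of the extension up to time $t$, continue it by solving the auxiliary equations along the increments of $X^0$. Let $-\beta(t)$ be the expectation of $\int_t^T\ell$ for this continuation, and put $\beta(t)=0$ if the continuation or a finite expectation does not exist. Stochastic integrals and solutions of Lipschitz equations depend measurably on parameters \cite{SY}, so $\beta$ is Borel.

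The process $X(\cdot\wedge\tau)+X^0-X^0(\cdot\wedge\tau)$ is a martingale whose law $\PP'$ belongs to $\cP_1$. In particular $\E^{\PP'}\int_0^T|\ell|\dd t<\infty$. Integrating first over $X^0$ shows that the left side above equals $\E^{\PP'}\int_0^T\ell\dd t$. If $\PP=\PP_0$, then $\PP'=\PP_0$ by L\'evy's theorem.
\end{proof}

\begin{mypro}\label{improve}
Let $\PP\in\cP_1$.

{\rm(a)} The response of Lemma \ref{shrink} satisfies
\[
\E^\PP\int_0^T\tilde\ell\dd t\le k_0\bar j-\E^\PP\int_0^T\Delta\dd t,\qquad
\Delta:=k\theta\Big(\frac{|v|^2}{1+\theta}-c\beta\Big)+(1-k)s.
\]

{\rm(b)} Let $O=\{\beta(t_*)\le\eps'\}$ with $\eps'\ge0$. Let $\tilde v=0$ on $[t_*,T]\times O$ and $\tilde v=v$ elsewhere. Then
\[
\E^\PP\int_0^T\tilde\ell\dd t\le\bar j+\E^\PP\Big[1_O\Big(\beta(t_*)-\int_{t_*}^Ts\dd t\Big)\Big].
\]

For $\PP=\PP_0$, both inequalities hold with $j_0$ in place of $\bar j$.
\end{mypro}

\begin{proof}
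Lemma \ref{shrink} gives $\E\int_0^T\tilde\ell\dd t\le\E\int_0^T[k(\ell-c\theta\beta)-\Delta]\dd t$. Let $\tau$ be a randomized stopping time with intensity $c\theta$, truncated at $T$. Then
\[
\E\int_0^Tk(\ell-c\theta\beta)\dd t=k_0\,\E\Big[\int_0^\tau\ell\dd t-\beta(\tau)\Big],
\]
and (a) follows from Lemma \ref{paste}. In (b) we have $\tilde\ell\le-s$ on $[t_*,T]\times O$ and $\tilde\ell=\ell$ elsewhere. Apply Lemma \ref{paste} with $\tau=t_*$ on $O$ and $\tau=T$ off $O$.
\end{proof}

\subsection{The upper bound}

\begin{mypro}\label{upper}
Let (A1)--(A2) hold. If $\eta\in[0,1]$ and $\cR_\eta(u_2)\neq\emptyset$, then
\[
\iota_\eta:=\inf_{u_1\in\cR_\eta(u_2)}j_0\le-w_0.
\]
Consequently $\cL_\eta(u_2)\le V^++\iota_\eta\le V^+-w_0$.
\end{mypro}

\begin{proof}
By coercivity, $\iota_\eta$ is finite, and $\|v\|_{\PP_0}$ is bounded on $\cR_1(u_2)$. For $\eps\in(0,1]$ choose $u_1\in\cR_\eta(u_2)$ with $j_0\le\iota_\eta+\eps$. Apply Proposition \ref{improve}(a) with $k_0=1$ and
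\[
\theta=\sqrt\eps\;1_{\{t<t_*,\ |v|^2>(1+\sqrt\eps)c\beta\}}.
\]
Then $\Delta\ge0$, so the new response still belongs to $\cR_\eta(u_2)$. Hence $\E^0\int_0^T\Delta\dd t\le\eps$, which gives
\[
\E^0\int_0^{t_*}\Big(\frac{|v|^2}{1+\sqrt\eps}-c\beta\Big)^+\dd t\le\cst\sqrt\eps.
\]
Part (b) with $\eps'=0$ also produces an element of $\cR_\eta(u_2)$. Together with the bound on $\|v\|_{\PP_0}$, we obtain
\begin{equation}\label{almost}
\E^0\int_0^{t_*}(|v|^2-c\beta)^+\dd t\le\cst\sqrt\eps,\qquad \E^0\big[\beta(t_*)^-\big]\le\eps,
\end{equation}
with $\cst$ independent of $\eta$ and $\eps$. By Lemma \ref{paste}, $\E^0\beta(t)=-\E^0\int_t^T\ell\dd t'$. Differentiating $e^{-\int_0^tc}\,\E^0\beta(t)$ therefore yields
\begin{equation}\label{balance}
-j_0=w_0+e^{-\int_0^{t_*}c}\,\E^0\beta(t_*)+\E^0\int_0^{t_*}\kappa\,\big(|r|^2+c\beta-|v|^2\big)\dd t.
\end{equation}
Thus $\iota_\eta\le j_0\le-w_0+\cst\sqrt\eps$. Let $\eps\downarrow0$.
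\end{proof}

\section{Robust strategy for the leader}

\subsection{Continuation plans}

Let $\E_t$ denote conditional expectation given $\cF^W_t$. For a square-integrable process $r$ adapted to $W$, let $(q,z)$ solve the {\it backward stochastic differential equation} (BSDE)
\begin{equation}\label{bsde}
\mathrm dq=-(\cA^\top q+\cC^\top z+H^\top r)\dd t+z\dd W,\qquad q(T)=0,
\end{equation}
and put $K^*r=\cB^\top q+\cD^\top z$. In any filtration in which $W$ is a Brownian motion, and for any square-integrable adapted $h$, It\^o's formula shows that
\begin{equation}\label{dual}
Y^r(t):=\ip{q(t)}{y(t)}+\int_0^t\big[\ip{r}{Kh}-\ip{K^*r}{h}\big]\dd t'
\end{equation}
is a continuous martingale with integrable supremum. The {\it energy} of $r$ is the continuous process
\begin{equation}\label{energy}
\cE_t(r):=\E_t\int_t^T(|r|^2-|K^*r|^2)\dd t'\ \ge\ \delta_0\,\E_t\int_t^T|r|^2\dd t'.
\end{equation}
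To see the inequality, take $O\in\cF_t^W$ and $h=1_O1_{[t,T]}K^*r$. Then (\ref{dual}) and (\ref{conv}) give $\|h\|^2\le\sqrt{1-\delta_0}\,\|h\|\,\|1_O1_{[t,T]}r\|$.

Fix $T'<T$, with $T'>t_*$ if $t_*<T$. We use two kinds of plans.

{\it Elementary plans.} Let $t_0\le T'$, and let $e$ be bounded and $\cF^W_{t_0}$-measurable. Solve
\begin{equation}\label{ybar}
\mathrm d\bar y=(\cA+\cB F)\bar y\dd t+(\cC+\cD F)\bar y\dd W,\qquad\bar y(t_0)=e,
\end{equation}
and put $r=H\bar y\,1_{(t_0,T]}$. Polarizing (\ref{id}) at $(\bar y,F\bar y)$ shows that on $[t_0,T]$
\begin{equation}\label{elem}
q=\Sigma\bar y,\qquad z=\Sigma(\cC+\cD F)\bar y,\qquad K^*r=F\bar y,\qquad \cE_{t_0}(r)=\ip{\Sigma(t_0)e}{e}.
\end{equation}

{\it The final plan.} Choose a nonzero bounded deterministic $\nu$, supported in $[T',T]$, whose solution of (\ref{bsde}) satisfies $q^\nu(T')=0$. This imposes only $n$ linear conditions. Then $q^\nu$ and $K^*\nu$ vanish on $[0,T']$. By (\ref{energy}) we may normalize $\cE_0(\nu)=1$. For an elementary plan $r$, It\^o's formula for $\ip{q^\nu}{\bar y}$ gives
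\begin{equation}\label{orth}
\E_{t_0}\int_{t_0}^T\big[\ip{\nu}{r}-\ip{K^*\nu}{K^*r}\big]\dd t=\ip{q^\nu(t_0)}{e}=0.
\end{equation}
With multiples of $\nu$ the leader can give up any prescribed amount without changing the follower's incentives before $T'$.

\begin{mylem}\label{schedule}
For every $\eps>0$ there are finitely many disjoint intervals $I_i=(t_i^-,t_i)\subset(0,T')$, functions $\chi_i\in C_c^1(I_i;[0,1])$, and elementary plans $r_i$ starting at $t_i$, with the following properties. The energy $E_i=\cE_{t_i}(r_i)$ is deterministic. On $I_i$ the process $K^*r_i$ is independent of $\cF^W_{t_i^-}$. With $\omega_i=\E\int_{I_i}\chi_i^2|K^*r_i|^2\dd t$,
\begin{equation}\label{sched}
\underline b(t):=w_0+\eps+\sum_{i:\,t_i^-<t}\omega_i-\int_0^ts_0\dd t'\ \ge\ \frac\eps2+\sum_iE_i1_{I_i}(t),\qquad t\in[0,T'].
\end{equation}
\end{mylem}

\begin{proof}
{\it Before $t_*$.} The function $w(t)=\int_t^{t_*}e^{-\int_t^{t'}c}s_0(t')\dd t'$ is nonnegative on $[0,t_*]$, and it satisfies $\dot w=cw-s_0$ and $w(0)=w_0$. Divide $[0,t_*\wedge T']$ into cells $I_i$ of length $l$. By the equality case of (\ref{c}), there are deterministic vectors $e_i$ such that, at time $t_i$,
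\[
\ip{\Sigma e_i}{e_i}\le w,\qquad|\cB^\top\Sigma e_i|^2=cw.
\]
Here we take $e_i=0$ if $c(t_i)=0$. Let $r_i$ be the corresponding plans. The vectors $\Sigma(t_i)e_i$ are bounded uniformly in $i$ and $l$, and on $I_i$ equation (\ref{bsde}) reduces to $\dot q=-\cA^\top q$. Hence $|K^*r_i|^2=cw+o(1)$ on $I_i$, uniformly as $l\to0$. Choose $\chi_i$ with $\int\chi_i^2\ge l-l^2$. Then, uniformly on $[0,t_*\wedge T']$,
\[
\underline b(t)\to w_0+\eps+\int_0^t(cw-s_0)\dd t'=\eps+w(t).
\]
Since $E_i\le w(t_i)$, for small $l$ inequality (\ref{sched}) holds there with $7\eps/8$ in place of $\eps/2$. If $t_*=T$, we are done.

{\it After $t_*$.} Choose $t^\circ\in(t_*,T')$ with $\int_{t_*}^{t^\circ}s_0\dd t\le\eps/8$. By the definition of $t_*$ and continuity, there are a nondegenerate closed interval $I'\subset(t_*,t^\circ)$, a vector $e$ and $d_0>0$ such that
\[
\ip{\Sigma(t)e}{e}\le\eps/4,\qquad|\cD(t)^\top\Sigma(t')e|\ge d_0,\qquad t,t'\in I'.
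\]
Divide $I'$ into cells $I_i$ of length $l'$. Let $r_i$ be the plan with initial vector $\zeta_ie$, where $\zeta_i$ is the sign of $W(t_i)-W(t_i^-)$. Write $\zeta_i=\int_{I_i}z^\circ\dd W$, so that $\E\int_{I_i}|z^\circ|^2\dd t=1$. On $I_i$, compare (\ref{bsde}) with the BSDE that has the same terminal value and zero generator. The standard stability estimate gives
\[
\E\int_{I_i}|z-\Sigma(t_i)e\,z^\circ|^2\dd t\le\cst\,\E\Big(\int_{I_i}(1+|z^\circ|)\dd t\Big)^2\le\cst l',\qquad \E\int_{I_i}|q|^2\dd t\le\cst l'.
\]
So $\E\int_{I_i}|K^*r_i|^2\dd t\ge d_0^2/2$ for small $l'$, and we can choose $\chi_i$ with $\omega_i\ge d_0^2/4$. This bound does not depend on $l'$. For small $l'$, the new $\omega_i$ therefore sum to at least $\int_0^Ts_0\dd t$.

On $[t_*,t^\circ]$ we now have $\underline b\ge3\eps/4$ and $E_i\le\eps/4$. On $[t^\circ,T']$ we have $\underline b\ge7\eps/8$. This proves (\ref{sched}).
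\end{proof}

\subsection{Construction and verification}

The leader wants the follower to play $v^\circ=\sum_i\chi_iK^*r_i$. Define the alarm time and its truncation by
\begin{equation}\label{alarm}
\tau=\inf\Big\{t:\int_0^t\mathrm{dist}(a,\Gamma_2)\dd t'>0\Big\},\qquad\vartheta=\tau\wedge T'.
\end{equation}
She keeps an account, much as a principal keeps track of an agent's promised value \cite{San}:
\[
b(t)=w_0+\eps+\int_0^t(|v^\circ|^2-s)\dd t'-U(t),\qquad U(t)=\E_t\int_0^T|v^\circ|^2\dd t'-\sum_i\omega_i.
\]
Under every $\PP\in\cP_1$, $U$ is a martingale starting at $0$. The independence in Lemma \ref{schedule} gives
\[
b(t)=\underline b(t)+\int_0^t(s_0-s)\dd t'-\sum_i1_{I_i}(t)\,\E_t\int_t^{t_i}\chi_i^2|K^*r_i|^2\dd t'.
\]
For $t\in I_i$ we have $\E_t\int_t^{t_i}|K^*r_i|^2\dd t'=E_i-\cE_t(r_i)\in[0,E_i]$. Also $s\le s_0$ a.e.\ before $\vartheta$. Hence $b$ is bounded, and
\[
b(\vartheta)\ge\frac\eps2+\sum_i1_{I_i}(\vartheta)\cE_\vartheta(r_i).
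\]
Choose $\lambda>0$ so large that $[(1+\|\dot\chi_i\|_\infty/\lambda)^2-1]E_i\le\eps/2$ for all $i$. Then
\[
\alpha_i=\chi_i(\vartheta)-\dot\chi_i(\vartheta)/\lambda,\qquad
\mu=\Big(b(\vartheta)-\sum_i\alpha_i^2\cE_\vartheta(r_i)\Big)^{1/2}
\]
are bounded real random variables, and $\alpha_i=0$ unless $\vartheta\in I_i$. Define
\begin{equation}\label{plan}
(v^*,r^*)=\begin{cases}(v^\circ,0),&t\le\vartheta,\\[1mm]
\big(\sum_i\alpha_iK^*r_i+\mu K^*\nu,\ \sum_i\alpha_ir_i+\mu\nu\big),&t>\vartheta.\end{cases}
\end{equation}
Since $W$ has the same law under all $\PP$, the processes adapted to $W$ have common Borel versions, and this pair is admissible. Let $(u_1^*,u_2^*)$ be the corresponding controls. The leader computes $u_2^*$ from the noise alone.

\begin{mypro}\label{lower}
Let (A1)--(A3) hold. Then $u_1^*\in\cR_0(u_2^*)$. There is a constant $\cst$, depending on the construction, such that
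\[
\cL_\eta(u_2^*)\ge V^+-w_0-\eps-\int_{T'}^Ts_0\dd t-\cst\sqrt\eta\qquad\text{for all }\eta\ge0.
\]
\end{mypro}

\begin{proof}
Write $V_\eps=V^+-w_0-\eps$.

{\it Step 1: the cost of $u_1^*$.} Let $\PP\in\cP_1$. Optional stopping gives $\E\int_0^\vartheta\ell\dd t=\E b(\vartheta)-w_0-\eps$. By (\ref{orth}) and the choice of $\mu$, we have $\E\int_\vartheta^T(|r^*|^2-|v^*|^2)\dd t=\E b(\vartheta)$. Therefore
\begin{equation}\label{equal}
J_\PP(u_1^*,u_2^*)=V_\eps-\E^\PP\int_\vartheta^Ts\dd t\le V_\eps.
\end{equation}

{\it Step 2: a nearly worst law under which $u_1^*$ is optimal.} Fix $\PP\in\cP_2$, $a^\circ\in\Gamma_1\setminus\Gamma_2$ and $\delta>0$. Let $X$ have law $\PP$, and let $\tau'$ be an independent exponential time of rate $\lambda$. Keep $W$. Keep $M$ until $\tau'\wedge T'$, and then continue it with an independent Brownian motion, using the covariance rate $a^\circ$ for a time $\delta$ and a Borel maximizer in (\ref{pi}) afterwards. The resulting law $\QQ_\delta$ belongs to $\cP_1$. Along the new process, $\vartheta=\tau'\wedge T'$, and (\ref{equal}) gives $J_{\QQ_\delta}(u_1^*,u_2^*)\ge V_\eps-\cst\delta$.

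We work in the filtration generated by these processes and $1_{\{\tau'\le t\}}$. Since
\[
\int_t^\infty\lambda e^{-\lambda(t'-t)}\big(\chi_i-\dot\chi_i/\lambda\big)(t')\dd t'=\chi_i(t),
\]
the martingale closed by $\alpha_i$ is $m_i(t)=\chi_i(t)1_{\{t<\tau'\}}+\alpha_i1_{\{t\ge\tau'\}}$. Almost everywhere on $[0,T]$,
\[
v^*=\sum_im_iK^*r_i+\mu K^*\nu,\qquad r^*=\sum_i\alpha_ir_i+\mu\nu.
\]

Let $u_1$ be any response, with deviation $v^*+h$. The martingale $m_i$ is bounded and of finite variation, while $Y^{r_i}$ in (\ref{dual}) is continuous. Their product is a martingale, so $\E[\alpha_iY^{r_i}(T)]=0$. This says that
\[
\E\int_0^T\ip{\alpha_ir_i}{Kh}\dd t=\E\int_0^T\ip{m_iK^*r_i}{h}\dd t.
\]
Also $\E[\mu Y^\nu(T)]=0$, because $Y^\nu(T')=0$ and $\mu$ is known at time $T'$. Thus the first variation $2\E\int_0^T[\ip{v^*}{h}-\ip{r^*}{Kh}]\dd t$ vanishes, and (\ref{conv}) gives
\[
J_{\QQ_\delta}(u_1,u_2^*)\ge V_\eps-\cst\delta+\delta_0\|h\|^2_{\QQ_\delta}.
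\]
On the independent event $\{\tau'>T'\}$, the new process agrees with $X$ up to $T'$. Letting $\delta\downarrow0$, we obtain
\begin{equation}\label{growth}
J^{wo}(u_1,u_2^*)\ge V_\eps+\delta_0e^{-\lambda T}\sup_{\PP\in\cP_2}\E^\PP\int_0^{T'}|h|^2\dd t.
\end{equation}
Together with (\ref{equal}), this shows that $u_1^*$ is an exact best response, with worst-case cost $V_\eps$.

{\it Step 3: the leader's payoff.} Let $u_1\in\cR_\eta(u_2^*)$ and $\PP\in\cP_2$. Then $\vartheta=T'$ a.s., and $(v^*,r^*)=(v^\circ+\mu K^*\nu,\mu\nu)$. The terms with $\nu$ again cancel in the first variation, so
\[
J_\PP(u_1,u_2^*)\ge J_\PP(u_1^*,u_2^*)+2\E^\PP\int_0^{T'}\ip{v^\circ}{h}\dd t.
\]
By (\ref{growth}) the last term is at least $-\cst\sqrt\eta$. Now use (\ref{equal}) and $s\le s_0$.
\end{proof}

\section{Robust Stackelberg value and equilibrium}

\subsection{Uncertain additive noise}

\begin{mythm}\label{main}
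Let (A1)--(A3) hold. Then, for every $\xi\in\mathbb R^n$,
\[
V(\xi)=V^{ex}(\xi)=\ip{P(0)\xi}{\xi}+\int_0^T\Big[\kappa\min_{a\in\Gamma_2}\Tr(\sigma^\top P\sigma a)+(1-\kappa)\max_{a\in\Gamma_1}\Tr(\sigma^\top P\sigma a)\Big]\dd t.
\]
\end{mythm}

\begin{proof}
The right side is $V^+-w_0$. Proposition \ref{upper} bounds both values by it from above. Proposition \ref{lower}, with $\eps\downarrow0$ and $T'\uparrow T$, bounds both from below.
\end{proof}

\begin{Remark}
Only the upper bound uses the pessimistic selection of responses. For the controls $u_2^*$, (\ref{growth}) shows that all best responses agree up to time $T'$ under the leader's models, and all of them give her nearly the same payoff.
\end{Remark}

\begin{mythm}\label{exist}
Let (A1)--(A3) hold, and suppose that $\pi_1>\pi_2$ on $[0,T)$. A robust Stackelberg equilibrium in the sense of Definition \ref{def} exists if and only if $\Sigma B_1\equiv0$ and $\Sigma D_1\equiv0$.
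\end{mythm}

\begin{proof}
If both products vanish, then $\kappa=1$ on $[0,T)$. Let $u_2$ correspond to $(v,r)=(0,0)$. By (\ref{J}) and (\ref{conv}), every response gives $J_\PP\ge V^+-\int_0^Ts_0\dd t=V(\xi)$ for $\PP\in\cP_2$.

Conversely, suppose that $\cL(u_2)=V^+-w_0$. By Proposition \ref{upper},
\begin{equation}\label{iota}
\iota_\eta\to-w_0\qquad\text{as }\eta\downarrow0.
\end{equation}
For $p\in\mathbb N$ choose a response in $\cR_{1/p}(u_2)$ with $j_0\le\iota_{1/p}+1/p$. We suppress the index $p$. As $p\to\infty$ we have $j_0\to-w_0$, so (\ref{almost}) and (\ref{balance}) imply
\begin{equation}\label{tight}
\E^0|\beta(t_*)|\to0,\qquad\E^0\int_0^{t_*}\big|c\beta-|v|^2\big|\dd t\to0.
\end{equation}

Suppose first that $\Sigma D_1\not\equiv0$, so that $t_*<T$. Fix $\eta\in(0,1]$ and apply Proposition \ref{improve}(b) with $\eps'=\eta/2$. For large $p$ the new response lies in $\cR_\eta(u_2)$, and $\PP_0(O)\to1$. Hence $\iota_\eta\le-w_0-\int_{t_*}^Ts_0\dd t$, which contradicts (\ref{iota}).

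Suppose next that $t_*=T$ and $\Sigma B_1\not\equiv0$. There is an interval $I'$ on which $c\ge c_0$ and $s_0\ge c_0$ for some $c_0>0$. Choose $L$ so that the $\mathrm dt\otimes\PP_0$-measure of $\{|v|^2>L\}$ is at most $|I'|/4$ for all $p$. Put $\delta^2=c_0/(4L)$. For $m_0\in(0,1)$ define
\begin{gather*}
O=\big\{t\in I',\ s\ge c_0,\ |v|^2\le L,\ c\beta-|v|^2\le c_0m_0/(4\delta)\big\},\\
m(t)=\tanh\Big(\operatorname{artanh}m_0+\frac\delta2\int_0^tc1_O\dd t'\Big).
\end{gather*}
Apply Proposition \ref{improve}(a) with $k_0=1-m_0^2$ and $\theta=\delta m1_O$. Then $k=1-m^2$, and on $O$
\[
k\theta\Big(c\beta-\frac{|v|^2}{1+\theta}\Big)\le\theta\Big(\frac{c_0m_0}{4\delta}+\theta L\Big)\le\frac{c_0m^2}2.
\]
Thus $\Delta\ge\frac12c_0m^21_O\ge0$, and
\[
\int_0^T\Delta\dd t\ge\phi\Big(\int_0^T1_O\dd t\Big),\qquad\text{where }\ \phi(l)=\frac{c_0}2\int_0^l\tanh^2\Big(\frac{\delta c_0t}2\Big)\dd t.
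\]
By (\ref{tight}), $\E^0\int_0^T1_O\dd t\ge|I'|/2$ for large $p$. Since $\phi$ is convex and increasing, $\E^0\int_0^T\Delta\dd t\ge\phi(|I'|/2)$. This positive bound does not depend on $m_0$.

Fix $\eta\in(0,1]$. The numbers $\bar j$ are bounded in $p$, so the new response lies in $\cR_\eta(u_2)$ when $m_0$ is small and $p$ is large. Letting $p\to\infty$ and then $m_0\downarrow0$ gives $\iota_\eta\le-w_0-\phi(|I'|/2)$. This again contradicts (\ref{iota}).
\end{proof}

\subsection{Uncertain multiplicative noise}

Now let $d=1$ and $\Gamma_1\subset(0,\infty)$, and replace (\ref{state}) by
\begin{equation}\label{state2}
\mathrm dx=(Ax+B_1u_1+B_2u_2)\dd t+g\dd M,\qquad g=Cx+D_1u_1+D_2u_2,\qquad x(0)=\xi.
\end{equation}
When $\Gamma_1$ is an interval, $M$ is a $G$-Brownian motion \cite{Peng} for the follower. By scaling we assume $\max\Gamma_1=1$. Then (\ref{ric}) and (\ref{ric1}) belong to the game at the follower's largest volatility.

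\smallskip
{\bf(A4)} $Q\ge0$, $G\ge0$ and $R_1>0$. For every $t<T$, $D_1(t)\ne0$ and $\Sigma(t)>0$.

\smallskip
By (\ref{id}) with $h=0$, the last condition holds, for example, if $\Theta_2(T)$ has rank $n$.

\begin{mythm}\label{mult}
For the state equation (\ref{state2}) with $1\in\Gamma_1\subset(0,1]$, let (A1)--(A4) hold. Then
\[
V(\xi)=V^{ex}(\xi)=\ip{P(0)\xi}{\xi}.
\]
In particular, the value does not depend on the leader's set $\Gamma_2\subsetneq\Gamma_1$.
\end{mythm}

\begin{proof}
Here $P\ge P_1\ge0$. Put $V^+=\ip{P(0)\xi}{\xi}$. It\^o's formula gives
\[
J_\PP=V^++\E^\PP\int_0^T\ell\dd t,\qquad\ell=|v|^2-|r|^2-(1-a)\ip{Pg}{g},
\]
where $g=\hat Cx+\cD v+\hat Dr$ for continuous matrices $\hat C,\hat D$. The response $v=0$ has $J^{wo}\le V^+$. Hence $\cL_\eta\le V^++\eta$, which is the upper bound.

Let $y$ now solve (\ref{y}) with $M$ in place of $W$. Changing $v$ to $v+h$ changes $J_\PP$ by $2\E\int_0^T\Psi(h)\dd t$ plus a quadratic term, where
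\[
\Psi(h)=\ip vh-\ip r{Hy}-(1-a)\ip{Pg}{\cC y+\cD h}.
\]
Since $Q,G\ge0$ and $R_1>0$, the quadratic term is at least $\delta_1\|h\|^2$, with $\delta_1>0$ independent of $\PP$. We shall choose parameters $\eps,T',L,\eps_1,\varrho,\lambda$, in this order, with $T'<T$, $L>|\xi|$ and $\eps_1\le1$.

{\it Step 1: the plan before the alarm.} On $[0,T']$ choose a bounded Borel function $z_0$ such that $e_0=\cD^\top z_0$ is a unit vector. Let $\gamma=\gamma(t,a,x)$ be the larger root of
\[
\gamma^2=(1-a)\ip{P(\hat Cx+\gamma\cD e_0)}{\hat Cx+\gamma\cD e_0}.
\]
As $\cD^\top P\cD\le I$, the leading coefficient of this equation is at least $\min\Gamma_1>0$. The root is a linear form in $x$ plus a seminorm of $x$. So it is Lipschitz in $x$, with a constant that depends only on the data.

On $[0,T']$ solve the state equation with $r=0$ and $v=\cB^\top q+\gamma e_0$, together with
\[
\mathrm dq=-\varrho q\dd t+z\dd M,\qquad q(0)=0,\qquad z=a^{-1}\big(\gamma z_0-(1-a)Pg\big).
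\]
This is a Lipschitz system. With $\tau$ from (\ref{alarm}), put
\[
\tau_1=T'\wedge\inf\{t:|x|\ge L\text{ or }|q|\ge\eps_1\},\qquad\vartheta=\tau\wedge\tau_1,
\]
and let $(v^*,r^*)=(v,0)$ on $[0,\vartheta]$. By the choice of $\gamma$, $\ell$ vanishes when $q=0$. Hence $|\ell|\le\cst\eps_1(1+L)$ before $\vartheta$. Choose $\eps_1$ so that
\[
\Big|\int_0^\vartheta\ell\dd t\Big|\le\frac\eps2,\qquad4\eps_1^2\max_{[0,T']}\|\Sigma^{-1}\|\le\frac\eps2.
\]

{\it Step 2: the continuation.} The process $\psi=\varrho q-\cA^\top q-\gamma\cC^\top z_0$ is bounded on $[0,\tau_1]$. Choose $\lambda$ with $|\psi|\le\lambda\eps_1$ there, and put
\[
q'=q(\vartheta)+\lambda^{-1}\psi(\vartheta)1_{\{\vartheta<\tau_1\}},\qquad e=\Sigma(\vartheta)^{-1}q',\qquad
\mu^2=\eps+\int_0^\vartheta\ell\dd t-\ip{\Sigma(\vartheta)e}{e}\ge0.
\]
Solve (\ref{ybar}) from $\bar y(\vartheta)=e$, with $W$ replaced by the Brownian motion $\tilde W=\int a^{-1/2}\dd M$. After $\vartheta$ let
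\[
(v^*,r^*)=(F\bar y+\mu K^*\nu,\ H\bar y+\mu\nu).
\]
By (\ref{elem}) and (\ref{orth}), the conditional energy of this continuation is $\eps+\int_0^\vartheta\ell\dd t\le2\eps$. Using also (\ref{energy}), we find for every $\PP\in\cP_1$ that
\begin{equation}\label{equal2}
J_\PP(u_1^*,u_2^*)=V^+-\eps-\E\int_\vartheta^T(1-a)\ip{Pg}g\dd t,\qquad
\E\int_\vartheta^T(|v^*|^2+|r^*|^2)\dd t\le\frac{4\eps}{\delta_0}.
\end{equation}

{\it Step 3: the follower's responses.} For $\PP\in\cP_2$ construct $\QQ_\delta$ as in Proposition \ref{lower}. The switch now takes place at $\tau'\wedge\tau_1$, first to $a^\circ$ and then to $a=1$. Along the new process $\vartheta=\tau'\wedge\tau_1$. Before $\vartheta$, the drift of $\ip qy$ is $\Psi(h)-\ip\psi y$. Since $\tau'$ has intensity $\lambda$,
\[
\E\int_0^\vartheta\Psi(h)\dd t=\E\ip{q(\vartheta)}{y(\vartheta)}+\E\int_0^\vartheta\ip\psi y\dd t=\E\ip{q'}{y(\vartheta)}.
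\]
After $\vartheta$, the pair $\bar q=\Sigma\bar y+\mu q^\nu$, $\bar z=\Sigma(\cC+\cD F)\bar y$ solves (\ref{bsde}) with $r^*$ and $\tilde W$, and $\bar q(\vartheta)=q'$. Applying It\^o's formula to $\ip{\bar q}{y}$ and adding, we get
\[
\E\int_0^T\Psi(h)\dd t=\E\int_\vartheta^T\ip{(1-\sqrt a)\bar z-(1-a)Pg}{\cC y+\cD h}\dd t.
\]
The integrand vanishes after $\vartheta+\delta$, and $\E\sup_{t>\vartheta}(|\bar z|^2+|g|^2)$ is bounded uniformly in $\delta$. So this expression, and the integral in the first formula of (\ref{equal2}), tend to zero with $\delta$. As in (\ref{growth}),
\begin{equation}\label{growth2}
J^{wo}(u_1,u_2^*)\ge V^+-\eps+\delta_1e^{-\lambda T}\sup_{\PP\in\cP_2}\E^\PP\int_0^{\tau_1}|h|^2\dd t.
\end{equation}
In view of (\ref{equal2}), $u_1^*$ is an exact best response.

{\it Step 4: the leader's payoff.} Let $u_1\in\cR_\eta(u_2^*)$ and $\PP\in\cP_2$, so that $\vartheta=\tau_1$. In this step $\cst$ depends only on the data, while $\cst'$ may depend on the parameters. Put
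\[
\Xi=\E\int_{\tau_1}^T(|v^*|^2+|r^*|^2+|g|^2)\dd t.
\]
By (\ref{growth2}), the first variation in the direction $h1_{[0,\tau_1]}$ is at most $\cst'\sqrt\eta$ in absolute value. In the direction $h1_{(\tau_1,T]}$ it is at most $\cst\sqrt\Xi\,\|h\|$. Using the quadratic term and (\ref{equal2}), we obtain
\[
J_\PP(u_1,u_2^*)\ge V^+-\eps-\cst\,\Xi-\cst'\sqrt\eta.
\]

Before $\tau_1$ we have $|v^*|\le\cst(1+|x|)$, so $\E\sup_{t\le\tau_1}|x|^4\le\cst$. The linear state equation and (\ref{equal2}) then give
\[
\Xi\le\cst\eps+\cst\,\E\big[(T-\tau_1)|x(\tau_1)|^2\big]\le\cst\big(\eps+T-T'+\PP(\tau_1<T')^{1/2}\big).
\]
The event $\{|x(\tau_1)|=L\}$ has probability at most $\cst L^{-4}$. To control $q$, let $\mathcal N=\int z1_{[0,\tau_1]}\dd M$. Its integrand is bounded independently of $\varrho$. By Kolmogorov's criterion, its $\frac14$-H\"older seminorm $[\mathcal N]$ has expectation bounded uniformly in $\varrho$ and $\PP$. For $t\le\tau_1$,
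\[
q(t)=e^{-\varrho t}\mathcal N(t)+\int_0^t\varrho e^{-\varrho(t-t')}\big(\mathcal N(t)-\mathcal N(t')\big)\dd t',
\]
so $|q(t)|\le\cst\varrho^{-1/4}[\mathcal N]$. For large $\varrho$ we thus have $\PP(|q(\tau_1)|=\eps_1)\le L^{-4}$ for all $\PP\in\cP_2$. Hence $\Xi\le\cst(\eps+T-T'+L^{-2})$. This can be made arbitrarily small, which proves the lower bound.
\end{proof}

\subsection{Examples}

Both examples use the state equation (\ref{state}). All quantities are scalar, with $A=C=D_1=D_2=Q=0$, $G=R_1=1$, $R_2=-1$, $B_1=B_2$, $\xi=0$ and $\Gamma_1=[0,1]$. Then $P\equiv1$ and $P_1(t)=(1+\int_t^TB_1^2\dd t')^{-1}$, so (A2) holds.

\begin{Example}
Let $B_1=\sigma=1$ and $\Gamma_2=\{0\}$. The leader knows that the state is free of noise. If the follower knew this too, the value would be $0$. Here $c(t)=(T-t)/(1+T-t)$, and Theorem \ref{main} gives
\[
V(0)=T-\int_0^T\frac{(1+T)e^{-t}}{1+T-t}\dd t\ \ge\ T-\int_0^\infty(1+t)e^{-t}\dd t=T-2.
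\]
The value of the game with unit volatility is $T$. So the leader collects all but a bounded part of the cost of a noise that never occurs. By Theorem \ref{exist}, her supremum is not attained.
\end{Example}

\begin{Example}\label{jump}
Let $T=2$. Let $B_1$ be supported in $[0,1]$ and $\sigma$ in $[1,2]$, with $\int B_1^2=\int\sigma^2=1$. Then $V^+=1$ and $\kappa=2/e$ on $[1,2)$. For $\Gamma_2=[0,\bar a]$ we claim that
\[
V(0)=1-2/e\quad\text{if }\bar a<1,\qquad V(0)=0\quad\text{if }\bar a=1.
\]
The first statement is Theorem \ref{main}. Let $\bar a=1$. The control corresponding to $(v,r)=(0,0)$ guarantees $0$.

For the converse, fix $u_2$ and a response in $\cR_\eta(u_2)$. On $[1,2]$ we have $r=u_2$, so setting $v=0$ there increases no $J_\PP$. Do so, and put $Z=\int_0^1(|v|^2-|r|^2)\dd t$. If $\E^\PP Z\ge0$ for all $\PP\in\cP_1$, then the response $v\equiv0$ is at least as good under every $\PP$, and it has $Z\le0$. In either case, some element of $\cR_\eta(u_2)$ has $v=0$ on $[1,2]$ and $\E^\PP Z\le0$ for some $\PP\in\cP_1$. Continue this law with $a=0$ after time $1$. The new law lies in $\cP_2=\cP_1$, and under it (\ref{J}) gives $J\le V^+-1=0$.

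Thus an arbitrarily small informational advantage is worth a fixed positive amount, and (A3) cannot be dropped.
\end{Example}

\section{Conclusion}

Under (A1)--(A3), we have computed the pessimistic value of a zero-sum SLQ Stackelberg game with nested uncertainty about the volatility of an additive noise. The formula uses only the two $n\times n$ Riccati equations of the game without uncertainty. When the two worst cases differ at all times before $T$, the value is attained only if the players decouple. For scalar multiplicative noise satisfying (A4), the leader's value equals that of the game at the follower's largest volatility.

Several questions remain open. For additive noise with $\Gamma_2=\Gamma_1$, formula (\ref{formula}) is an upper bound that can be strict, and we do not know the value in general. We have not treated multiplicative noise without (A4), nor the combination of uncertain volatility with the unobserved drift disturbances of \cite{XS}.

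\end{document}
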